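# Covering mixed-integer linear programs with few constraints: A tight fixed-parameter 2-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covering mixed-integer linear programs with $m$ covering constraints and arbitrary nonnegative coefficients. The class contains covering integer programs and supplier selection with minimum order quantities. Known algorithms either have a ratio that grows with $m$ or have $m$ in the exponent of the input size $|I|$. We give a 2-approximation that runs in time $2^{O(m\log^2 m)}|I|^{O(1)}$. We know of no earlier constant ratio in time $f(m)|I|^{O(1)}$, even for weighted multidimensional knapsack cover. By a lower bound of Lokshtanov et al., the ratio 2 is optimal for such running times under the Exponential Time Hypothesis. We sharpen their bound and show that every smaller constant ratio needs time $|I|^{m/\operatorname{polylog} m}$. The main tool is a grid of $(m/\epsilon+1)^m$ vectors to which the coverage of a fractional solution can be rounded *up* at small cost, whatever the size of the coefficients. The algorithm handles general integer variables and, with ratio $2+\epsilon$, arbitrary piecewise-linear costs.

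## 1 Introduction

We consider the following problem P, studied by Grobben, Moura and Yaman (2025):

$$
\begin{aligned}
\min\ & \sum_{i\in[n]}\sum_{j\in[m]} v_{ij}x_{ij}+\sum_{i\in[n]} f_iy_i\\
\text{s.t. }& \sum_{i\in[n]}x_{ij}\ge d_j && \forall j\in[m],\\
& \ell_{ij}y_i\le x_{ij}\le c_{ij}y_i && \forall i\in[n],\ j\in[m],\\
& y_i\in\{0,1\} && \forall i\in[n].
\end{aligned}
$$

All data are nonnegative rationals encoded in binary, $\ell_{ij}\le c_{ij}$, and $[n]=\{1,\dots,n\}$. One may think of buying $m$ items from $n$ suppliers, each with a fixed cost and with bounds on the order quantities. We also allow any $y_i$ to range over the integers or the reals in $[0,u_i]$, where $u_i$ may be infinite. With $\ell=c$ and $v=0$, the model then contains every program

$$\min\{h^Tz: Az\ge d,\ 0\le z\le u,\ z_i\in\mathbb Z\ \ \forall i\in J\}$$

with nonnegative data and $m$ rows. In particular, it contains covering integer programs (CIP) and multidimensional knapsack cover.

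Two regimes are well understood. In polynomial time, Kolliopoulos and Young (2005) approximate CIP within $O(\log m)$, using the knapsack cover inequalities of Carr et al. (2000); see also Chekuri and Quanrud (2019). Set cover shows that this order is optimal unless $\mathsf P=\mathsf{NP}$ (Raz and Safra, 1997). For constant $m$, the method of Frieze and Clarke (1984) gives an approximation scheme for knapsack cover. Grobben et al. extend it to P by solving about $n^{m+m/\epsilon}$ linear programs. Even for a large constant ratio, the exponent of this approach grows linearly with $m$.

It is therefore natural to ask which ratio is possible in *fixed-parameter* time $f(m)|I|^{O(1)}$. Integer programs can be solved exactly in such time when the coefficients are bounded (Eisenbrand and Weismantel, 2020). Near-optimal solutions can be found when the constraints may be slightly violated (Brinkop et al., 2025). Neither result gives a feasible solution for arbitrary coefficients. For packing, no constant ratio is possible: Doron-Arad, Kulik and Manurangsi (2024) exclude ratio $o(\sqrt m)$ under Gap-ETH.

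The closest work is that of Lokshtanov, Sahu, Saurabh, Surianarayanan and Xue (2024) on capacitated hitting set. Under the Exponential Time Hypothesis (ETH), they exclude fixed-parameter ratio $2-\epsilon$ for multidimensional knapsack cover with unit costs. Their algorithm is parameterized by the *size of the solution*. It either branches on a short list of candidates or buys two elements in place of one, and we reuse this idea. With unit costs, one may assume that the solution has fewer than $m$ elements, since otherwise rounding up the linear relaxation gives ratio 2. We therefore claim no novelty for that case.

With general costs, an optimal solution may combine a few expensive suppliers with arbitrarily many cheap ones. The demand that the cheap suppliers leave uncovered can be exponentially smaller than $d_j$. Guessing even its order of magnitude in every row takes $|I|^{\Theta(m)}$ trials. This is the obstacle that we remove.

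### Contributions

We show that the best constant ratio for P in fixed-parameter time is exactly 2, assuming ETH for the lower bound.

In Section 2, we decompose P into a problem on cheap suppliers and a problem on a few expensive suppliers. The key result is Theorem 2.4. It shows that the share of the demand assigned to the cheap suppliers can be taken from a grid whose size depends only on $m$ and $\epsilon$. No constraint is relaxed in this step.

Section 3 contains the main result, Theorem 3.5: a deterministic 2-approximation running in time $2^{O(m\log^2m)}|I|^{O(1)}$. This time is polynomial for $m$ up to order $\log|I|/(\log\log|I|)^2$. More generally, an extra factor $n^t$ in the running time gives ratio $1+m/(m+t)$.

Grobben et al. ask for extensions of their results to bounded integer variables and to piecewise-linear objectives. Integer variables are covered by our main theorem. In Section 4, we obtain ratio $2+\epsilon$ in fixed-parameter time for piecewise-linear costs, which need not be convex, continuous or monotone.

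In Section 5, we prove that every constant ratio below 2 requires time $|I|^{m/\operatorname{polylog}m}$ under ETH. Thus the exponent of $|I|$ jumps from a constant to almost linear in $m$ at ratio 2. Section 6 lists open questions.

## 2 Decomposition into cheap and expensive suppliers

In running times, $\log x$ stands for $\max\{1,\log_2x\}$. Operations on vectors are componentwise, and $\vee$ and $\wedge$ denote maximum and minimum.

We work with a model M without lower bounds. Supplier $i\in[n]$ has an opening cost $a_i\ge0$, and a subset $B\subseteq[n]$ of the suppliers is *binary*. There is a finite set of *lots*. Lot $e$ belongs to a supplier $i(e)$, contains an item $j(e)$, and has a capacity $c_e\ge0$ and a unit cost $v_e\ge0$. Let

$$K=\{z=(x,y): 0\le y_i\le1\ \ \forall i,\quad 0\le x_e\le c_ey_{i(e)}\ \ \forall e\},$$

and define the linear functions

$$w_j(z)=\sum_{e:\,j(e)=j}x_e,\qquad a(z)=\sum_i a_iy_i,\qquad v(z)=\sum_e v_ex_e,\qquad \operatorname{cost}(z)=a(z)+v(z).$$

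A point of $K$ is *integral* if $y_i\in\{0,1\}$ for all $i\in B$. Problem M asks for a cheapest integral $z\in K$ with $w(z)\ge d$.

For $N\subseteq[n]$, let $K_N$ be the set of points of $K$ with $y_i=0$ outside $N$. Let $z^N\in K_N$ be the part of $z$ that belongs to the suppliers in $N$. For a set $S$ of suppliers, we write $a(S)=\sum_{i\in S}a_i$.

**Proposition 2.1.** *Problem P, also with general integer or continuous variables $y_i\in[0,u_i]$, reduces to M in polynomial time. The reduction preserves $m$ and the costs of solutions.*

*Proof.* Put $a_i=f_i+\sum_jv_{ij}\ell_{ij}$. For each pair $(i,j)$, create a lot of capacity $\ell_{ij}$ and unit cost 0, and a lot $e$ of capacity $c_{ij}-\ell_{ij}$ and unit cost $v_{ij}$. A solution of P fills the first lot and puts the rest of $x_{ij}$ in $e$. Conversely, $x_{ij}=\ell_{ij}y_i+x_e$ defines a solution of P. Both maps preserve cost and feasibility.

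Some optimal solution has $x_e\le d_{j(e)}$ for all $e$. Hence an infinite $u_i$ can be replaced by the largest $\lceil d_{j(e)}/c_e\rceil$ over the lots of $i$ with $c_e>0$, or by 0 if there is none. A continuous $y_i$ is rescaled to $[0,1]$.

For an integer $y_i$, choose $O(\log u_i)$ positive integers whose subset sums are exactly $0,1,\dots,\lfloor u_i\rfloor$. Replace $i$ by one binary supplier for each of these numbers, multiplying its opening cost and capacities by that number. Quantities are divided proportionally among the open copies. ∎

Feasibility is checked by buying everything. The optimal value OPT is zero exactly when the free lots of the suppliers with $a_i=0$ cover $d$; compare Proposition 2.1 of Grobben et al. Otherwise, OPT is the value of a linear program of polynomial encoding length. We can then try polynomially many powers of two, one of which satisfies

$$\mathrm{OPT}\le U\le2\,\mathrm{OPT}.\tag{1}$$

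For now, let $U>0$ be any rational and let $1/\epsilon\ge2$ be an integer. Set

$$R=m/\epsilon,\qquad \eta=U/R=\epsilon U/m,\qquad k=m\lceil\log_2(2/\epsilon)\rceil .$$

Let $\alpha(N)=\max\{a_i:i\in N\cap B\}$, with $\alpha(N)=0$ if $N\cap B=\emptyset$. The first lemma is the rounding argument of Frieze and Clarke, applied to whole suppliers.

**Lemma 2.2.** *If $\min\{\operatorname{cost}(z):z\in K_N,\ w(z)\ge s\}$ is feasible and has value $\lambda$, then one can find in polynomial time an integral $z\in K_N$ with $w(z)\ge s$ and $\operatorname{cost}(z)\le\lambda+m\,\alpha(N)$.*

*Proof.* Take an optimal vertex $z$. Suppose that $0<y_i<1$ for $m+1$ suppliers. Their vectors $w(z^{\{i\}})\in\mathbb R^m$ satisfy a nontrivial relation $\sum_i\theta_iw(z^{\{i\}})=0$. For small $\delta>0$, the points $z\pm\delta\sum_i\theta_iz^{\{i\}}$ are feasible and distinct, a contradiction. So at most $m$ of the $y_i$ are fractional. Raise those in $B$ to 1 and leave $x$ unchanged. ∎

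Number the suppliers so that $B=[|B|]$ and $a_1\ge\dots\ge a_{|B|}$. Given $p\in\{0,\dots,|B|\}$, we call the suppliers in $X=[p]$ *expensive* and those in $N=[n]\setminus X$ *cheap*. For a suitable $p$, the cheap suppliers pay for their own rounding error.

**Lemma 2.3.** *Let $z\in K$ be integral with $\operatorname{cost}(z)\le U$. There is $p$ such that $z$ opens at most $k$ expensive suppliers and $m\,\alpha(N)\le a(z^N)+\epsilon U$.*

*Proof.* Let $i_1<\dots<i_r$ be the open binary suppliers. If $r\le k$, take $p=|B|$. Otherwise, define $T_h=\epsilon U+\sum_{t>h}a_{i_t}$ and consider $p=i_{h+1}-1$ for $h=0,\dots,k$. Each of these choices leaves $h\le k$ open expensive suppliers.

If all of them fail, then $ma_{i_{h+1}}>T_h$ for each $h$. Hence $T_{h+1}=T_h-a_{i_{h+1}}<(1-1/m)T_h$, and

$$\epsilon U\le T_{k+1}<(1-1/m)^{k+1}T_0\le e^{-k/m}(1+\epsilon)U\le\epsilon U,$$

a contradiction. ∎

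We now define the grid. For $N\subseteq[n]$, $j\in[m]$ and $r\in\{0,\dots,R\}$, let

$$M_j(r)=\max\{w_j(z):z\in K_N,\ \operatorname{cost}(z)\le r\eta\},\qquad \mathcal G_N=\prod_{j\in[m]}\{M_j(0),\dots,M_j(R)\}.$$

Each $M_j(r)$ is the value of a linear program that ignores all items other than $j$. The grid has at most $(R+1)^m$ points.

**Theorem 2.4.** *For every $z\in K_N$ with $\operatorname{cost}(z)\le U$, there are $s\in\mathcal G_N$ and $z'\in K_N$ such that*

$$w(z)\le s\le w(z')\qquad\text{and}\qquad\operatorname{cost}(z')\le\operatorname{cost}(z)+\epsilon U.$$

*Proof.* The set $K_N$ is convex and closed under $\vee$ and $\wedge$. We use an exchange argument of the kind familiar from optimization on lattices (Topkis, 1978).

Fix $j$, and let $r$ be the least index with $M_j(r)\ge w_j(z)$. It exists because $\operatorname{cost}(z)\le R\eta$. Put $s_j=M_j(r)$, and let $q\in K_N$ attain this maximum. Let $\Delta=(q-z)^+$. Since $w_j(\Delta)\ge w_j(q)-w_j(z)\ge0$, there is $\theta\in[0,1]$ with $\theta\,w_j(\Delta)=w_j(q)-w_j(z)$. Define

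$$\bar z_j=z+\theta\Delta,\qquad \bar q=q-\theta\Delta .$$

The point $\bar z_j$ lies between $z$ and $z\vee q$, and $\bar q$ lies between $q$ and $z\wedge q$. So both belong to $K_N$. Moreover,

$$w_j(\bar z_j)=s_j,\qquad w_j(\bar q)=w_j(z),\qquad \operatorname{cost}(\bar z_j)-\operatorname{cost}(z)=\operatorname{cost}(q)-\operatorname{cost}(\bar q).$$

We claim that the last difference is at most $\eta$. If $r=0$, this holds because $\operatorname{cost}(q)=0$. If $r\ge1$, then $w_j(\bar q)>M_j(r-1)$ by the choice of $r$. Hence $\operatorname{cost}(\bar q)>(r-1)\eta$, whereas $\operatorname{cost}(q)\le r\eta$.

Finally, let $z'=\bar z_1\vee\dots\vee\bar z_m\in K_N$. Then $w(z')\ge s$. Since every $\bar z_j\ge z$, we have $z'-z\le\sum_j(\bar z_j-z)$. Costs are nonnegative, so $\operatorname{cost}(z')\le\operatorname{cost}(z)+m\eta$. ∎

Rounding the coverage *up* is what matters. It ensures that the expensive suppliers of a solution still cover everything that remains.

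**Corollary 2.5.** *Let $z$ be a feasible solution of M with $\operatorname{cost}(z)\le U$. There are $p$ and $s\in\mathcal G_N$ such that:*

1. *$z^X$ opens at most $k$ suppliers and $w(z^X)\ge(d-s)^+$;*
2. *Lemma 2.2, applied to $N$ and $s$, returns a point of cost at most $2a(z^N)+v(z^N)+2\epsilon U$.*

*Proof.* Take $p$ from Lemma 2.3, and take $s$ from Theorem 2.4 applied to $z^N$. Then $w(z^X)\ge d-w(z^N)\ge d-s$. The linear program in Lemma 2.2 has value at most $\operatorname{cost}(z^N)+\epsilon U$, and rounding adds at most $a(z^N)+\epsilon U$. ∎

## 3 A fixed-parameter 2-approximation

It remains to cover a known demand $b\ge0$ with expensive suppliers, given that at most $k$ of them suffice. We compute a cheapest set $S$ that covers half of the demand. If $S$ contains a supplier of the optimal solution, we guess that supplier and repeat. If it does not, the optimal suppliers are still available, so a second set, disjoint from $S$, covers the other half.

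Let $g_{ij}(t)$ be the least variable cost of $t$ units of item $j$ from the open supplier $i$, with $g_{ij}(t)=\infty$ if the capacity is too small. This function is nondecreasing, and $g_{ij}(\theta t)\le\theta g_{ij}(t)$ for $0<\theta\le1$.

Put $H=k/\epsilon$. A *half cover* of a vector $r\ge0$ in $Y\subseteq X$ is a set $S\subseteq Y$ with $|S|\le k$, together with quantities $t_{ij}\ge0$ for $i\in S$. Each $t_{ij}$ must be an integer multiple of $r_j/(2H)$, and $\sum_{i\in S}t_{ij}=r_j/2$ must hold for every $j$. Its cost is $a(S)+\sum_{i,j}g_{ij}(t_{ij})$, which we require to be finite.

**Lemma 3.1.** *In time $(H+1)^{2m}k\,|I|^{O(1)}$, one can find a cheapest half cover of $r$ in $Y$ or decide that none exists. If a set $O\subseteq Y$ with $|O|\le k$ can deliver $r$ at variable cost $V$, then there is a half cover of cost at most $a(O)+(1+\epsilon)V/2$.*

*Proof.* Items with $r_j=0$ can be ignored. Use dynamic programming over the suppliers. A state records the number of chosen suppliers and the number of multiples bought of each item, a vector in $\{0,\dots,H\}^m$. A chosen supplier has at most $(H+1)^m$ options.

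For the second claim, multiply the quantities delivered by $O$ by $(1+\epsilon)/2$, and round them down to multiples of $r_j/(2H)$. The variable cost is then at most $(1+\epsilon)V/2$. The total quantity of item $j$ is at least

$$\frac{(1+\epsilon)r_j}{2}-\frac{k\,r_j}{2H}=\frac{r_j}{2}.$$

Remove surplus multiples to obtain equality. ∎

We write $\mathrm{Half}(Y,r)$ for the output of this procedure, with ties broken by a fixed rule.

A supplier that has been guessed still needs order quantities. We provide them through budgets. Fix an integer $L\ge1$. A *schedule* is a sequence of vectors $\beta^0\le\beta^1\le\dots\le\beta^k$ with the following property: for each $j$ there is $\gamma_j\in\{0,\eta,\dots,R\eta\}$ such that every $\beta_j^h$ belongs to $\{0,\gamma_j/L,2\gamma_j/L,\dots,\gamma_j\}$. The number of schedules is at most

$$\Big((R+1)\tbinom{k+1+L}{L}\Big)^m\le\big((R+1)(k+2)^L\big)^m.$$

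**Algorithm 1.** *Input:* a set $X\subseteq B$ and a demand $b\ge0$. For every schedule, call $\mathrm{Search}(\emptyset)$. Return the cheapest recorded solution, if there is one.

*Procedure* $\mathrm{Search}(F)$:

1. For each $j$, let $q_j$ be the largest quantity of item $j$ that the suppliers in $F$ can deliver at variable cost at most $\beta_j^{|F|}$. Set $r=(b-q)^+$.
2. Let $S=\mathrm{Half}(X\setminus F,r)$. If it does not exist, return.
3. Let $S'=\mathrm{Half}(X\setminus(F\cup S),r)$. If it exists, record the solution in which $F$ delivers $q$ and each of $S$ and $S'$ delivers $r/2$.
4. If $|F|<k$, call $\mathrm{Search}(F\cup\{i\})$ for every $i\in S$.

The sets $F$, $S$ and $S'$ are disjoint, so every recorded solution is an integral point of $K_X$ that covers $b$.

**Lemma 3.2.** *Let $z\in K_X$ be integral, with at most $k$ open suppliers, $w(z)\ge b$ and $\operatorname{cost}(z)\le U$. Then Algorithm 1 returns a solution of cost at most $2a(z)+(1+1/L)v(z)+2\epsilon U$.*

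*Proof.* Let $O$ be the set of open suppliers of $z$. For $F\subseteq O$, let $V_j(F)$ be the variable cost that $z$ pays to $F$ for item $j$, and let $V(F)=\sum_jV_j(F)$. Let $\gamma_j$ be $V_j(O)$ rounded up to a multiple of $\eta$. Let $\beta_j(F)$ be $V_j(F)$ rounded up to a multiple of $\gamma_j/L$, with $\beta_j(F)=0$ if $\gamma_j=0$.

Suppose that Step 1 is executed for some $F\subseteq O$ with budget $\beta(F)$. Then $q$ is at least the vector of quantities that $F$ delivers in $z$. Hence $O\setminus F$ can deliver $r$ at variable cost at most $V(O\setminus F)$. By Lemma 3.1, every set containing $O\setminus F$ contains a half cover of $r$ of cost at most

$$C(F)=a(O\setminus F)+(1+\epsilon)V(O\setminus F)/2.\tag{2}$$

We construct a chain of subsets of $O$, starting with $F_0=\emptyset$. Given $F_h$, execute Steps 1 and 2 with budget $\beta(F_h)$, and call the resulting set $S_h$. It exists by (2). If $S_h$ meets $O$, add one element of $S_h\cap O$ to $F_h$ to obtain $F_{h+1}$. Otherwise, stop. Since $S_h\cap F_h=\emptyset$, the process stops at some $h\le|O|\le k$.

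The vectors $\beta(F_0)\le\dots\le\beta(F_h)$, with the last one repeated as needed, form a schedule. Under this schedule, Search visits $F_0,\dots,F_h$.

At $F=F_h$, the set $S=S_h$ is disjoint from $O$. So $X\setminus(F\cup S)$ still contains $O\setminus F$. Therefore $S'$ exists, and both half covers cost at most $C(F)$. Using $\sum_j\gamma_j\le v(z)+\epsilon U$, the recorded solution costs at most

$$
\begin{aligned}
a(F)+\sum_j\beta_j(F)+2C(F)
&\le 2a(O)+V(F)+\frac{v(z)+\epsilon U}{L}+(1+\epsilon)V(O\setminus F)\\
&\le 2a(z)+(1+1/L)v(z)+2\epsilon U. \qquad ∎
\end{aligned}
$$

**Algorithm 2.** *Input:* an instance of M and the parameters $U,\epsilon,L$.

1. For every $p\in\{0,\dots,|B|\}$ and every $s\in\mathcal G_N$:
   - apply Lemma 2.2 to $N$ and $s$;
   - apply Algorithm 1 to $X$ and $(d-s)^+$;
   - if both return a point, record the sum of the two points.
2. Return the cheapest recorded solution, if there is one.

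**Theorem 3.3.** *Algorithm 2 runs in time $(m/\epsilon)^{O(m(L+\log(1/\epsilon)))}|I|^{O(1)}$, where $|I|$ includes the encoding of $U$. For every feasible $z$ with $\operatorname{cost}(z)\le U$, it returns a feasible solution of cost at most*

$$2a(z)+(1+1/L)\,v(z)+4\epsilon U.$$

*Proof.* The two points use disjoint sets of suppliers, so every recorded sum is feasible. For the pair $(p,s)$ of Corollary 2.5, add the bound of that corollary to the bound of Lemma 3.2 for $z^X$. This proves the guarantee.

There are at most $(n+1)(R+1)^m$ pairs $(p,s)$, and at most $((R+1)(k+2)^L)^m$ schedules for each pair. Each search tree has at most $(k+1)^k$ nodes, and each node uses Lemma 3.1 at most twice. The running time follows because $R$, $k$ and $H$ are polynomial in $m/\epsilon$, and $k=O(m\log(1/\epsilon))$. ∎

For large $L$, essentially only the opening costs are doubled. We use this in Section 4. Here we take $L=1$ and try all candidates for $U$ in (1), which gives ratio $2+8\epsilon$.

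**Corollary 3.4.** *For every $\delta\in(0,1]$, problem M has a $(2+\delta)$-approximation that runs in time $(2m/\delta)^{O(m\log(1/\delta))}|I|^{O(1)}$.*

To remove $\delta$, we guess the most expensive supplier of an optimal solution. If its cost is large, we save enough by not doubling it. If its cost is small, Lemma 2.2 is already good enough.

**Theorem 3.5.** *Problems P and M have a deterministic 2-approximation that runs in time $2^{O(m\log^2m)}|I|^{O(1)}$. More generally, for every integer $t\ge0$, ratio $1+m/(m+t)$ can be achieved in time $2^{O(m\log^2(m+t))}\,n^t\,|I|^{O(1)}$, where $n$ is the number of suppliers in M.*

*Proof.* By Proposition 2.1, it suffices to treat M. Let $z^*$ be optimal. If $z^*$ opens at most $t$ binary suppliers, we find an optimal solution by enumerating them and solving a linear program.

Otherwise, we guess a set $T$ of $t+1$ most expensive binary suppliers that are open in $z^*$. Put $A=a(T)$. Let $I_T$ be the instance in which the opening costs in $T$ are zero. In $I_T$, the solution $z^*$ costs $\mathrm{OPT}-A$. Every solution of $I_T$ costs at most $A$ more in the original instance. We compute two candidates.

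First, apply Corollary 3.4 to $I_T$ with $\delta=1/(m+t)$. The original cost of the result is at most

$$C_1=A+(2+\delta)(\mathrm{OPT}-A)\le(2+\delta)\mathrm{OPT}-A.$$

Second, delete from $I_T$ the binary suppliers outside $T$ whose opening cost exceeds the least original opening cost in $T$. The solution $z^*$ survives, and all remaining binary suppliers cost at most $A/(t+1)$. Lemma 2.2 with $s=d$ gives a solution of original cost at most

$$C_2=\mathrm{OPT}+mA/(t+1).$$

The better candidate costs at most

$$\frac{mC_1+(t+1)C_2}{m+t+1}\le\Big(1+\frac{m(1+\delta)}{m+t+1}\Big)\mathrm{OPT}=\Big(1+\frac{m}{m+t}\Big)\mathrm{OPT}.$$

There are at most $n^{t+1}$ guesses, which gives the running time. The case $t=0$ is the first statement. ∎

With $t=\lceil m/\epsilon\rceil-m$, the theorem gives a $(1+\epsilon)$-approximation for P. Up to an additive constant, its exponent of $n$ is $2m$ less than that of Grobben et al. It matches the exponent obtained by Caprara et al. (2000) for the pure packing problem.

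## 4 Piecewise-linear costs

We now let all suppliers be binary and allow arbitrary price lists. For each pair $(i,j)$, we are given a nonempty finite union $\Pi_{ij}\subseteq\mathbb R^2_{\ge0}$ of closed segments with rational endpoints. Single points are allowed. A closed supplier delivers nothing. If supplier $i$ is open, we pay $f_i$ and choose a point (quantity, price) in $\Pi_{ij}$ for every $j$. The aim is to cover $d$ at minimum total cost.

We call this problem $\mathrm P_{\rm pl}$. It includes all nonnegative lower semicontinuous piecewise-linear cost functions with compact domain. Examples are quantity discounts, set-up costs per item and forbidden ranges of order sizes.

**Theorem 4.1.** *For every $\delta\in(0,1]$, problem $\mathrm P_{\rm pl}$ has a $(2+\delta)$-approximation that runs in time $(2m/\delta)^{O(m/\delta)}|I|^{O(1)}$.*

*Proof.* Subtract the least price in $\Pi_{ij}$ from all of its prices, and add it to the fixed cost of $i$. Call the resulting fixed cost $a_i$. Every $\Pi_{ij}$ now contains a point of price zero. As before, we can detect $\mathrm{OPT}=0$ and otherwise assume (1). Put $L=\lceil11/\delta\rceil$ and $\epsilon=1/L$.

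Fix an optimal solution. Let $A$ be its opening cost, let $V_j$ be the total price it pays for item $j$, and let $V=\sum_jV_j$. For each $j$, guess the value $\gamma_j$ obtained by rounding $V_j$ up to a multiple of $\eta$. There are at most $(R+1)^m$ guesses, and $\sum_j\gamma_j\le V+\epsilon U$.

Let $\Pi'_{ij}$ consist of the points of $\Pi_{ij}$ with price at most $\gamma_j$. For $t$ between 0 and the largest quantity in $\Pi'_{ij}$, define

$$\hat g_{ij}(t)=\min\{\pi:(q,\pi)\in\operatorname{conv}\Pi'_{ij},\ q\ge t\}.$$

This function is convex, nondecreasing and piecewise linear, with $\hat g_{ij}(0)=0$. We count both ends of its domain as breakpoints. At every breakpoint $t$, the minimum is attained by a point of $\Pi'_{ij}$ itself. Indeed, for $t=0$ we use a point of price zero, and every other breakpoint corresponds to a vertex of $\operatorname{conv}\Pi'_{ij}$.

Build an instance of M with one lot for each maximal linear piece of $\hat g_{ij}$. Its capacity is the length of the piece and its unit cost is the slope. The fixed optimal solution gives a feasible point with opening cost $A$ and variable cost at most $V$. By Theorem 3.3, we find a solution of cost at most $2A+(1+\epsilon)V+4\epsilon U$.

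Keep its open suppliers. For each item $j$, fill their lots in nondecreasing order of unit cost until $d_j$ is met. This does not increase the cost. The lots of each supplier are filled in their natural order, and at most one lot is partly filled. So all suppliers but at most one end at a breakpoint of $\hat g_{ij}$. Move the exceptional supplier to its next breakpoint, which adds at most $\gamma_j$.

Replacing each breakpoint by a point of $\Pi'_{ij}$ that attains it gives a feasible solution of $\mathrm P_{\rm pl}$. Its cost is at most

$$2A+(2+\epsilon)V+5\epsilon U\le(2+11\epsilon)\mathrm{OPT}\le(2+\delta)\mathrm{OPT}.$$

The running time follows from Theorem 3.3. ∎

## 5 A lower bound for ratios below 2

Lokshtanov et al. show that no constant ratio below 2 is possible in fixed-parameter time under ETH, so the ratio in Theorem 3.5 is optimal. We now show that such a ratio forces the exponent of $|I|$ to be almost linear in $m$.

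A *2-CSP* consists of $\nu$ variables with values in $[q]$ and of constraints, each on two distinct variables. Near-optimal lower bounds for approximating it are due to Guruswami et al. (2024). We use the following strengthening, in which $\nu$ is the parameter.

**Theorem 5.1** (Bafna, Karthik C. S. and Minzer, 2025). *Assume ETH. For every $\delta>0$ there is $C$ such that the following holds. No algorithm running in time $q^{\nu/\log^C\nu}$, up to a factor depending only on $\nu$, can distinguish satisfiable 2-CSP instances with $O(\nu)$ constraints from those in which every assignment satisfies at most a $\delta$ fraction of the constraints.*

As in Doron-Arad et al. (2024), we express an equality by two inequalities. To keep the number of rows linear, we test equalities only along the edges of an expander, following Papadimitriou and Yannakakis (1991).

**Proposition 5.2.** *Fix $\epsilon\in(0,1)$. From a 2-CSP with $\kappa$ constraints, one can build in time $f(\kappa)q^{O(1)}$ a covering integer program with unit costs, at most $\kappa q^2$ columns, $O_\epsilon(\kappa)$ rows and entries at most $q$, with the following properties.*

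1. *If the 2-CSP is satisfiable, then the program has a binary solution of cost $\kappa$.*
2. *If the program has a nonnegative integer solution of cost at most $(2-\epsilon)\kappa$, then some assignment satisfies at least $\epsilon\kappa/2$ constraints.*

*Proof.* Put $\rho=\epsilon/12$ and $D=\lceil2/\rho^2\rceil$. For each variable $u$, let $n_u$ be the number of constraints that contain $u$. Choose a graph $G_u$ on these constraints, with at most $Dn_u$ edges, in which any two disjoint vertex sets of size at least $\rho n_u$ are joined by an edge.

Such a graph exists. If we draw $Dn_u$ random pairs of vertices, the probability that some two such sets are not joined is at most $3^{n_u}(1-\rho^2)^{Dn_u}<1$. We find $G_u$ by exhaustive search.

Introduce a variable $z_{e,\sigma}$ of cost 1 for each constraint $e$ and each assignment $\sigma$ to its two variables that satisfies it. The rows are

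$$\sum_\sigma z_{e,\sigma}\ge1\tag{3}$$

for every constraint $e$, and

$$\sum_\sigma\sigma(u)\,z_{e,\sigma}+\sum_{\sigma'}\big(q-\sigma'(u)\big)\,z_{e',\sigma'}\ge q\tag{4}$$

for every $u$ and every ordered pair $(e,e')$ that is adjacent in $G_u$. Since $\sum_un_u=2\kappa$, there are at most $(1+4D)\kappa$ rows. A satisfying assignment gives a binary solution of cost $\kappa$.

Now take a solution of cost at most $(2-\epsilon)\kappa$. Call $e$ *single* if (3) holds with equality. All other constraints contribute at least 2 to the cost, so at least $\epsilon\kappa$ constraints are single. A single constraint selects one assignment $\sigma$. If two single constraints are adjacent in $G_u$, then the two rows (4) force them to give $u$ the same value.

Group the single constraints that contain $u$ by the value they give it. No edge of $G_u$ joins different groups. Assign to $u$ the value of a largest group, or any value if there is no group.

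At most $3\rho n_u$ single constraints lie in the other groups. Indeed, if the largest group has at least $\rho n_u$ members, then the others together have fewer than $\rho n_u$. Otherwise, every group has fewer than $\rho n_u$ members. If their total size were at least $3\rho n_u$, we could combine groups into a set of size in $[\rho n_u,2\rho n_u)$. The remaining groups would then have at least $\rho n_u$ members, contradicting the choice of $G_u$.

Hence all but at most $6\rho\kappa=\epsilon\kappa/2$ single constraints agree with our assignment on both of their variables. These constraints are satisfied. ∎

**Theorem 5.3.** *Assume ETH. For every $\epsilon\in(0,1)$ there is $C'$ such that no $(2-\epsilon)$-approximation for P runs in time $f(m)|I|^{m/\log^{C'}m}$, for any computable $f$. This holds even for covering integer programs with unit costs and coefficients encoded in unary, with binary or with unbounded variables.*

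*Proof.* Apply Theorem 5.1 with $\delta=\epsilon/3$, and put $C'=C+1$. We may assume that every variable occurs in a constraint, so Proposition 5.2 gives $m=\Theta(\nu)$ and $|I|\le(\nu q)^{O(1)}$.

A $(2-\epsilon)$-approximation returns a solution of cost at most $(2-\epsilon)\kappa$ on satisfiable instances. No such solution exists when at most $\delta\kappa$ constraints can be satisfied. The two cases would therefore be distinguished in time $f'(\nu)\,q^{O(\nu/\log^{C+1}\nu)}$, which contradicts Theorem 5.1. ∎

By Theorem 3.5, ratio $2-\epsilon$ can be achieved in time $f(m,\epsilon)|I|^{O(\epsilon m+1)}$ for $\epsilon\le1/2$. For fixed $\epsilon$, the exponent in Theorem 5.3 is thus optimal up to a polylogarithmic factor.

## 6 Conclusion and further research

Covering mixed-integer linear programs can be approximated within a factor of 2 in time that is fixed-parameter in the number of covering constraints alone. No assumption is needed on the coefficients, the costs or the size of the solution. Under ETH, any smaller constant ratio requires an exponent almost linear in $m$.

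Three questions remain open.

- Can ratio $2+\epsilon$ be achieved in time $2^{O_\epsilon(m)}|I|^{O(1)}$? Corollary 3.4 gives $2^{O_\epsilon(m\log m)}|I|^{O(1)}$.
- Does the threshold remain 2 when a supplier has a joint capacity over all items? The set $K$ is then no longer closed under $\vee$, so the proof of Theorem 2.4 does not apply.
- Is there a linear programming relaxation of size $f(m)|I|^{O(1)}$, independent of the objective, whose integrality gap is bounded by an absolute constant?
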